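# On Memory Complexity of Online Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**— We determine how closely an online least squares algorithm with a given amount of memory can follow batch learning. For every $k\ge2$ we construct a $k$-stage averaging process for linear stochastic approximation in Hilbert spaces. It stores $k$ vectors, and at every time $t$ its mean square error equals the leading batch term up to $O(t^{-2+1/k})$. In effect it wastes $O(t^{1/k})$ of its $t$ examples. Conversely, in dimension $d$, every error-driven algorithm, linear or not, that stores fewer than $(k+1)d$ numbers wastes $\Omega(t^{1/k})$ examples in the local minimax sense. Hence asymptotic efficiency requires $2d$ numbers, Polyak–Ruppert averaging has the optimal second-order rate below $3d$ numbers, and each further vector strictly improves that rate.

**Index Terms**— Online learning, stochastic approximation, averaging process, memory, deficiency, lower bounds.

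## I. INTRODUCTION

Given independent examples $z_t=(x_t,y_t)$ from a probability measure $\rho$, least squares learning seeks the solution $w^*$ of a linear equation
$$\mathbb E[A(z)]\,w=\mathbb E[B(z)] \tag{1}$$
in a Hilbert space. For regularized regression with a Mercer kernel $K$, one has $A(z)f=f(x)K_x+\lambda f$ and $B(z)=yK_x$. Batch learning solves the empirical version of (1). The online algorithm of Smale and Yao [2] keeps a single function and corrects it after each example,
$$f_t=f_{t-1}-\gamma_t\big(A(z_t)f_{t-1}-B(z_t)\big). \tag{2}$$

Yao [1] asked whether online learning can be as accurate as batch learning. He obtained the batch rate in $t$ for all steps $\gamma_t\asymp t^{-\theta}$, $\theta\in[0,1)$, by following (2) with the averaging process of Ruppert and Polyak [3], [4]. However, [1] defines online learning as a recursion on one hypothesis, whereas its successful algorithm has two stages and stores two. Is the second stage necessary? Would a third help? Can any finite number of stages reach batch accuracy?

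We answer these questions in mean square, keeping the exact leading constant. The batch risk is $\sigma_*^2/t+O(t^{-2})$, with $\sigma_*$ defined in Section II. Write the risk of an online estimate $w_t$ as
$$\mathbb E\|w_t-w^*\|^2=\frac{\sigma_*^2}{t}\left(1+\frac{\mathrm{Def}(t)}{t}\right). \tag{3}$$
When $\mathrm{Def}(t)=o(t)$, this is approximately the batch risk on $t-\mathrm{Def}(t)$ examples. Following Hodges and Lehmann [5], we call $\mathrm{Def}(t)$ the *deficiency*.

Our main result says that, for error-driven algorithms storing $D\ge d$ real numbers in dimension $d$,
$$\text{the optimal deficiency is of order }\ t^{1/\lfloor D/d\rfloor}.$$
An algorithm is error-driven if its state stays at rest while all labels are zero and its update is differentiable there. The upper bound (Theorem A) comes from a new linear recursion, holds in every separable Hilbert space, and needs no knowledge of the horizon. The lower bound (Theorem B) holds near every nondegenerate input distribution. For linear algorithms it also holds at almost every fixed covariance (Theorem B\*).

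Second-order terms of averaged stochastic gradient descent were bounded in [6], [7]. The best published order that we know for first-order methods is $t^{-3/4}$ in root mean square. It is attained by ROOT-SGD [8] and Richardson–Romberg extrapolation [9], which also treat nonquadratic losses, and by averaging in the linear case [10]. Theorem A gives a remainder of order $t^{-1+1/(2k)}$, which improves on this for linear problems as soon as $k=3$. Theorem B shows that no error-driven method with two vectors can improve the order of this remainder.

The closest lower bounds concern particular algorithms. Ge et al. [11] prove that the last iterate of (2) is suboptimal infinitely often for every step size sequence. Butyrin et al. [12] determine Gaussian approximation rates for its average. Methods are classified by their number of stored vectors in [13], [14], for deterministic or noiseless quadratic problems. Memory measured in bits, as in [15], [16], is a different resource.

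The proofs borrow several ideas. The upper bound uses Gordin's decomposition into a martingale and a coboundary [17], and the reversed decomposition of [1], [2]. The geometric spacing of time scales was suggested by low-memory factorizations of running sums in private counting [18]. The lower bound starts from the principle that state dimension bounds the rank of a Hankel matrix [19].

Section II states the results. Section III gives a martingale decomposition for the new process, and Section IV proves Theorem A. Section V establishes a rank bound, from which Section VI derives Theorems B and B\*. Section VII lists open problems, and the appendix contains two elementary estimates.

## II. MAIN RESULTS

Let $W$ be a separable Hilbert space and let $(A_t,B_t)=(A(z_t),B(z_t))$ be i.i.d. Put
$$H=\mathbb EA_1,\qquad w^*=H^{-1}\mathbb EB_1,\qquad Y_t=B_t-A_tw^*,\qquad \Delta_t=A_t-H.$$

**Finiteness Condition.** Almost surely $0\le A_t\le I$. Moreover $H\ge\alpha I$ for some $\alpha\in(0,1]$, and $\sigma^2:=\mathbb E\|Y_1\|^2<\infty$.

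Kernel regression with $K(x,x)\le C_K^2$ and square integrable labels satisfies this after $A$ and $B$ are divided by $C_K^2+\lambda$. In that case $\alpha=\lambda/(C_K^2+\lambda)$.

For estimates $w_t$, define
$$r_t=w_t-w^*,\qquad L_t=\sum_{i=1}^tH^{-1}Y_i,\qquad R_t=t\,r_t-L_t,\qquad \sigma_*^2=\mathbb E\|H^{-1}Y_1\|^2 .$$
These quantities are unchanged by a common rescaling of $A$ and $B$. The term $L_t/t$ is the first-order error of batch learning, and $R_t/t$ is the second-order remainder.

### A. The $k$-Stage Averaging Process

Fix $k\ge2$ and set $\gamma_{j,t}=\frac12t^{-j/k}$. We use the *levels* $j\in\{0,\dots,k-1\}$ that have the same parity as $k-1$. All stored vectors start at zero. At time $t$, compute the residual
$$g_t=B_t-A_tw_{t-1}.$$
If $k$ is odd, the lowest level is $u_{0,t}=0$. If $k$ is even, it is
$$u_{1,t}=q_{1,t-1}+\gamma_{1,t}(g_t-A_tq_{1,t-1}),\qquad q_{1,t}=(1-1/t)\,u_{1,t}. \tag{4}$$
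For the levels $j\ge2$, in increasing order, compute
$$\begin{aligned}
u_{j,t}&=u_{j-2,t}+\gamma_{j-1,t}\,(p_{j,t-1}-A_tq_{j,t-1}),\\
p_{j,t}&=(1-\gamma_{j,t})\,p_{j,t-1}+g_t,\\
q_{j,t}&=(1-\gamma_{j,t})\,q_{j,t-1}+u_{j,t}.
\end{aligned} \tag{5}$$
Finally, set
$$w_t=w_{t-1}+u_{k-1,t}/t. \tag{6}$$

Only $w$, the $p_j$ and the $q_j$ are carried from one example to the next, which makes exactly $k$ vectors. Each step applies $A_t$ to $\lfloor k/2\rfloor+1$ of them.

Each $u_j$ is a substitute for the Newton direction $H^{-1}g$. The pair $(p_j,q_j)$ remembers recent residuals and the directions chosen for them. If those directions were exact, then $Hq_j=p_j$. The first line of (5) tests this equation on the new example and corrects the discrepancy.

**Theorem A.** *Assume the Finiteness Condition and let $k\ge2$. There is a constant $C$, depending only on $k$ and $\alpha$, such that the process (4)–(6) satisfies, for all $t\in\mathbb N$,*
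$$\mathbb E\|R_t\|^2\le C(\sigma^2+\|w^*\|^2)\,t^{1/k} \tag{7}$$
*and*
$$\left|\,\mathbb E\|w_t-w^*\|^2-\frac{\sigma_*^2}{t}\right|\le C(\sigma^2+\|w^*\|^2)\,t^{-2+1/k}. \tag{8}$$

The proof is given in Sections III and IV.

*Remark 2.1:* For $k=2$, the sequence $f_t=w_t+q_{1,t}=w_{t-1}+u_{1,t}$ obeys (2) with $\gamma_t=\frac12t^{-1/2}$, and $w_t=\frac1t\sum_{i\le t}f_i$. This is the usual averaging process.

For $k=1$ we use $w_t=f_t$ from (2), with $\gamma_t=2/(\alpha t+4)$. The standard inequality $\mathbb E\|r_t\|^2\le(1-\alpha\gamma_t)\mathbb E\|r_{t-1}\|^2+2\gamma_t^2\sigma^2$ gives risk $O(1/t)$. Thus (7) and (8) also hold for $k=1$.

### B. Lower Bounds

Let $\mathscr X\subset\mathbb R^d$ be compact, and take $A(z)=xx^\top+\lambda I$ and $B(z)=yx$, with $\lambda\ge0$. An *online algorithm with $D$ registers* is a sequence of measurable maps
$$s_t=T_t(s_{t-1},x_t,y_t)\in\mathbb R^D,\qquad s_0=0,\qquad w_t=\Phi_t(s_t).$$
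It is *error-driven* if, for every $t$,

1. $T_t(0,x,0)=0$ for all $x$, and $\Phi_t(0)=0$;
2. $\Phi_t$ and $T_t(\cdot,x,\cdot)$ are differentiable at the origin, the latter with derivative bounded in $x$.

It is *linear* if, in addition, the maps in item 2 are linear. No regularity in $t$ is required, and no continuity in $x$.

The class contains stochastic gradient descent started at zero with arbitrary deterministic steps, preconditioners, momenta, restarts and averaging weights. It also contains implicit updates, the methods of [8], [9], gradient clipping, AdaGrad with a positive initial accumulator, and (4)–(6).

Call a probability measure $\rho_0$ on $\mathscr X$ *nondegenerate* if $x^\top Sx$ is not almost surely constant for any symmetric $S\ne0$. Then $\Sigma_0=\int xx^\top d\rho_0$ is invertible. For $r\in(0,1/2]$, let $\mathscr P_r$ consist of the following laws $\rho$. The input has density $\phi$ with respect to $\rho_0$, where $|\phi-1|\le r$. The label is
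$$y=\varsigma\,(\langle v,x\rangle+\epsilon),\qquad \|v\|\le r,\quad 0<\varsigma\le1,$$
where $\epsilon$ is an independent uniform sign.

**Theorem B.** *Let $\rho_0$ be nondegenerate, $r\in(0,1/2]$, $\lambda\ge0$ and $k\ge1$. There are $c>0$ and $N_0$ such that every error-driven algorithm with $D<(k+1)d$ registers satisfies, for all $N\ge N_0$,*
$$\sup_{\rho\in\mathscr P_r}\frac1N\sum_{t=N+1}^{2N}\frac{\mathbb E\|R_t\|^2}{\sigma_*^2}\ge cN^{1/k}. \tag{9}$$
*If $\lambda=0$, it also satisfies*
$$\sup_{\rho\in\mathscr P_r}\frac1N\sum_{t=N+1}^{2N}\mathrm{Def}(t)\ge cN^{1/k}. \tag{10}$$

In Theorem B the unfavorable law, including its scale $\varsigma$, may depend on $N$. For linear algorithms the scale is irrelevant, and the law can be fixed.

**Theorem B\*.** *Let $\rho_0$ be nondegenerate and $\lambda=0$, and fix a linear algorithm with $D<(k+1)d$ registers. For Lebesgue almost every sufficiently small symmetric matrix $S$, there is a law in $\mathscr P_r$ with input density $1+\operatorname{tr}\big(S(xx^\top-\Sigma_0)\big)$ under which*
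$$\limsup_{t\to\infty}\ t^{-1/k}\,\mathrm{Def}(t)>0 .$$

Both theorems are proved in Section VI.

When $\lambda=0$, the Finiteness Condition holds uniformly on $\mathscr P_r$ after rescaling, and $(\sigma^2+\|w^*\|^2)/\sigma_*^2$ is bounded there. Theorems A and B and Remark 2.1 therefore give the following.

**Corollary C.** *Let $\rho_0$ be nondegenerate, $\lambda=0$ and $D\ge d$. As $N\to\infty$,*
$$\inf\ \sup_{\rho\in\mathscr P_r}\ \frac1N\sum_{t=N+1}^{2N}\mathrm{Def}(t)\ \asymp\ N^{1/\lfloor D/d\rfloor},$$
*where the infimum is over error-driven algorithms with $D$ registers. One linear algorithm attains this order for all $N$.*

### C. Comparison with Batch Learning

Suppose $A_t\ge\alpha I$ almost surely, as in [1], and denote sample means by bars. The batch error is
$$\bar A^{-1}\bar Y=H^{-1}\bar Y-\bar A^{-1}\bar\Delta H^{-1}\bar Y .$$
Expanding the double sum gives $\mathbb E\|\bar\Delta H^{-l}\bar Y\|^2=O(t^{-2})$ for $l=1,2$. The inner product of the two terms on the right is, up to sign,
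$$\big\langle H^{-2}\bar Y-\bar A^{-1}\bar\Delta H^{-2}\bar Y,\ \bar\Delta H^{-1}\bar Y\big\rangle .$$
Its expectation is $O(t^{-2})$: in the first part only terms with three equal indices survive, and the second part is bounded by Cauchy–Schwarz. Thus batch learning has $\mathbb E\|R_t\|^2=O(1)$ and $\mathrm{Def}(t)=O(1)$. By (9), no error-driven algorithm with finitely many registers matches this remainder.

*Remark 2.2:* Some restriction on the algorithms is necessary. Recursive least squares reproduces the batch solution with $d(d+3)/2$ registers. It is not error-driven, because it accumulates $\sum_ix_ix_i^\top$ even when all labels vanish. Our results describe the cost of doing without such a separate record of the inputs.

## III. MARTINGALE DECOMPOSITION OF THE LEVELS

In this section $W$ may be real or complex, and $A_t$ need not be self-adjoint. We assume only that $\sigma<\infty$ and
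$$\|A_t\|\le2,\qquad \|I-H\|\le1-\nu\quad\text{for some }\nu\in(0,1]. \tag{11}$$
For $a,c\ge0$ with $a+c\le1$, and for $\tau>0$, it follows that
$$\|(1-a)I-cH\|\le1-\nu c,\qquad \|H^{-1}\|\le\frac1\nu,\qquad \|(I+\tau H)^{-1}\|\le\frac1{\nu\tau}. \tag{12}$$

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$, $\nabla X_t=X_t-X_{t-1}$ and $\tau_t=t^{1/k}$. Let $\mathbb E_{t-1}$ be the expectation given $z_1,\dots,z_{t-1}$. Fix $T$ and put
$$\beta=\beta_T=\sigma+\max_{0\le t<T}\sqrt{t+1}\,|r_t|<\infty .$$
All estimates below are for $1\le t\le T$. The constants in $\lesssim$ depend only on $k$ and $\nu$, and not on $T$.

Say that an adapted sequence $\xi_t$ has *size* $s_t$ if
$$|\xi_t|+\sqrt t\,|\mathbb E_{t-1}\xi_t|\lesssim s_t .$$
This holds for martingale differences with $|\xi_t|\lesssim s_t$, and for any adapted sequence with $|\xi_t|\lesssim s_t/\sqrt t$. The residual $g_t=Y_t-A_tr_{t-1}$ has size $\beta$.

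*Proposition 3.1:* For every level $j$, the error $\eta_{j,t}=u_{j,t}-H^{-1}g_t$ has a decomposition
$$\eta_{j,t}=\nabla Z_t+\xi_t \tag{13}$$
into adapted sequences, where $Z_0=0$, $|Z_t|\lesssim\beta\tau_t^{1/2}$, and $\xi_t$ has size $\beta\tau_t^{-j/2}$.

*Proof:* 1. For $j=0$, take $Z_t=0$ and $\xi_t=-H^{-1}g_t$.

2\. For $j=1$, drop the level index and put $c_t=\gamma_{1,t}$. By (4),
$$q_t=(1-1/t)\big[(I-c_tH)q_{t-1}+c_t(g_t-\Delta_tq_{t-1})\big].$$
Lemma A.1 with $s_t=\beta\tau_t^{-1}$ gives $|q_t|\lesssim\beta\tau_t^{-1/2}$. By (4), $|u_t|$ satisfies the same bound.

Put $\Lambda_t=I-2\tau_tH^{-1}$. Solving (4) for $g_t$ gives
$$\eta_{1,t}=\Lambda_t(u_t-q_{t-1})-H^{-1}\Delta_tq_{t-1}.$$
Since $u_t-q_{t-1}=\nabla q_t+u_t/t$,
$$\eta_{1,t}=\nabla(\Lambda q)_t-(\nabla\Lambda_t)q_{t-1}+\Lambda_tu_t/t-H^{-1}\Delta_tq_{t-1}.$$
Take $Z_t=\Lambda_tq_t$, so that $|Z_t|\lesssim\beta\tau_t^{1/2}$. The two middle terms have norm $\lesssim\beta\tau_t^{1/2}/t\le\beta\tau_t^{-1/2}/\sqrt t$, because $\tau_t^2\le t$. The last term is a martingale difference of norm $\lesssim\beta\tau_t^{-1/2}$.

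3\. Let $j\ge2$, and let $Z,\xi$ be given by (13) for level $j-2$. Drop the index $j$ from $p$ and $q$, and put
$$a_t=\gamma_{j,t},\qquad c_t=\gamma_{j-1,t}=\tau_ta_t,\qquad \Gamma_t=a_tI+c_tH,\qquad s_t=\beta\tau_t^{-(j-2)/2}.$$
Since $j<k$, Lemma A.1 applied to the second line of (5) gives $|p_t|\lesssim\beta\tau_t^{j/2}$.

Let $e_t=q_t-H^{-1}p_t$. By (5),
$$\eta_{j,t}=\nabla e_t+a_te_{t-1},\qquad \eta_{j,t}=\eta_{j-2,t}-c_tHe_{t-1}-c_t\Delta_tq_{t-1}. \tag{14}$$
Set $X_t=e_t-Z_t$ and $\zeta_t=\xi_t-c_t\Delta_tq_{t-1}$. Equating the two expressions in (14) yields
$$\nabla X_t=-\Gamma_te_{t-1}+\zeta_t, \tag{15}$$
that is,
$$X_t=(I-\Gamma_t)X_{t-1}+(\zeta_t-\Gamma_tZ_{t-1}).$$

Using $q=H^{-1}p+Z+X$ and $c_t\beta\tau_t^{j/2}=s_t/2$, we obtain
$$|\zeta_t|\lesssim s_t+c_t|X_{t-1}|,\qquad |\mathbb E_{t-1}\zeta_t|\lesssim \frac{s_t}{\sqrt t}\lesssim s_t\sqrt{c_t},\qquad |\Gamma_tZ_{t-1}|\lesssim c_t\beta\tau_t^{1/2}\lesssim s_t\sqrt{c_t}.$$
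Lemma A.1 now gives $|X_t|\lesssim s_t/\sqrt{c_t}\lesssim\beta\tau_t^{1/2}$. Consequently $|e_t|\lesssim\beta\tau_t^{1/2}$, and $\zeta_t$ has size $s_t$.

This time put $\Lambda_t=(I+\tau_tH)^{-1}=a_t\Gamma_t^{-1}$. By (15), $a_te_{t-1}=\Lambda_t(\zeta_t-\nabla X_t)$. Substituting in the first identity of (14),
$$\eta_{j,t}=\nabla(e-\Lambda X)_t+\Lambda_t\zeta_t+(\nabla\Lambda_t)X_{t-1}.$$
By (12) and the resolvent identity, $\|\Lambda_t\|\lesssim1/\tau_t$ and $\|\nabla\Lambda_t\|\lesssim1/(t\tau_t)$. Hence $|e_t-\Lambda_tX_t|\lesssim\beta\tau_t^{1/2}$, and $\Lambda_t\zeta_t$ has size $s_t/\tau_t=\beta\tau_t^{-j/2}$. The last term has norm $\lesssim\beta\tau_t^{-1/2}/t\le\beta\tau_t^{-j/2}/\sqrt t$. This is (13) for level $j$. ∎

*Proposition 3.2:* Under (11), $|R_T|\lesssim(\sigma+\|w^*\|)\,\tau_T^{1/2}$ for all $T\in\mathbb N$.

*Proof:* By (6),
$$t\,r_t-(t-1)r_{t-1}=r_{t-1}+H^{-1}g_t+\eta_{k-1,t}=H^{-1}Y_t-H^{-1}\Delta_tr_{t-1}+\eta_{k-1,t}.$$
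Sum over $t$ and apply Proposition 3.1 with $j=k-1$. This gives $R_T=Z_T+\sum_{t\le T}\xi'_t$, where $\xi'_t=\xi_t-H^{-1}\Delta_tr_{t-1}$ has size $\beta\sqrt{\tau_t/t}$. Separating the martingale and predictable parts,
$$|R_T|\lesssim\beta_T\left[\tau_T^{1/2}+\Big(\sum_{t\le T}\frac{\tau_t}t\Big)^{1/2}+\sum_{t\le T}\frac{\tau_t^{1/2}}t\right]\lesssim\beta_T\,\tau_T^{1/2}.$$

It remains to bound $\beta_T$. We have $Tr_T=L_T+R_T$, $|L_T|\le\sigma\sqrt T/\nu$ and $\tau_T\le\sqrt T$. Therefore
$$\beta_{T+1}\le\max\big\{\beta_T,\ C\sigma+CT^{-1/4}\beta_T\big\}$$
with $C=C(k,\nu)$. After a number of steps depending only on $C$, the factor $CT^{-1/4}$ is at most $1/2$. Hence $\sup_T\beta_T\lesssim\beta_1=\sigma+\|w^*\|$. ∎

*Remark 3.3:* Orthogonality was used only in Lemma A.1 and in summing the martingale part of $\xi'$. For $p\ge2$ it can be replaced by the inequality $\|X+\xi\|_{L^p}^2\le\|X\|_{L^p}^2+C_p\|\xi\|_{L^p}^2$, valid when $\mathbb E[\xi\mid X]=0$ by the 2-smoothness of $L^p(W)$ [20]. If $B_t$ is bounded, Proposition 3.2 therefore holds in every $L^p$, with $\sigma$ replaced by $\|Y_1\|_{L^p}$ and constants depending on $p$. The Borel–Cantelli lemma then gives, for every $\varepsilon>0$,
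$$w_t-w^*=L_t/t+o\big(t^{-1+1/(2k)+\varepsilon}\big)\quad\text{almost surely.}$$

## IV. REVERSED DECOMPOSITION AND PROOF OF THEOREM A

The Finiteness Condition implies (11) with $\nu=\alpha/2$, so (7) follows from Proposition 3.2. For (8) we must show that $R_t$ is nearly orthogonal to $L_t$.

One step of (4)–(6) applies to the stored vectors a linear map that is affine in $A_t$, and adds deterministic multiples of $B_t$. Hence $w_t=\sum_{i\le t}G_{t,i}B_i$, where $G_{t,i}$ depends only on $A_{i+1},\dots,A_t$ and is affine in each. It follows that
$$r_t=\sum_{i\le t}G_{t,i}Y_i-J_tw^*,\qquad J_t=J_t(A_1,\dots,A_t)=I-\sum_{i\le t}G_{t,i}A_i. \tag{16}$$
The map $J_t$ is also affine in each argument. Let $\bar J_t(H')=J_t(H',\dots,H')$, a polynomial in $H'$. Denote by $\bar J_t'[\Delta]$ its derivative at $H$ in the direction $\Delta$.

*Lemma 4.1:* For $\|\Delta\|\le1$, we have $\|\bar J_t(H)\|+\|\bar J_t'[\Delta]\|\lesssim\tau_t^{1/2}/t$.

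*Proof:* On the complexification of $W$, let $H'=H+\zeta\Delta$, where $\zeta$ is a complex number of modulus at most $\alpha/2$. For any vector $v$, the constant data $A_i=H'$, $B_i=H'v$ satisfy (11) with $\nu=\alpha/2$. For these data $\sigma=0$ and $R_t=-t\bar J_t(H')v$. Proposition 3.2 gives $\|\bar J_t(H+\zeta\Delta)\|\lesssim\tau_t^{1/2}/t$ on the whole disc. Cauchy's estimate bounds the derivative at $\zeta=0$. ∎

*Proof of Theorem A:* For $l\ne i$, neither $Y_l$ nor $G_{t,i}$ depends on $z_i$, so $\mathbb E\langle H^{-1}Y_l,G_{t,i}Y_i\rangle=0$. Taking expectations in the definition of $J_t$ gives $\sum_i\mathbb EG_{t,i}=(I-\bar J_t(H))H^{-1}$. Thus
$$\mathbb E\Big\langle L_t,\sum_iG_{t,i}Y_i\Big\rangle=\sigma_*^2-\mathbb E\big\langle H^{-1}Y_1,\bar J_t(H)H^{-1}Y_1\big\rangle .$$

Next, $\mathbb E[J_t\mid z_i]=J_t(H,\dots,H+\Delta_i,\dots,H)$. This equals $\bar J_t(H)$ plus the $i$th partial derivative of $J_t$ in the direction $\Delta_i$. The partial derivatives sum to $\bar J_t'$, and the pairs $(Y_i,\Delta_i)$ are centered and identically distributed. Hence
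$$\mathbb E\langle L_t,J_tw^*\rangle=\mathbb E\big\langle H^{-1}Y_1,\bar J_t'[\Delta_1]w^*\big\rangle .$$
Since $\|\Delta_1\|\le1$, (16) and Lemma 4.1 show that
$$\mathbb E\langle L_t,R_t\rangle=t\,\mathbb E\langle L_t,r_t\rangle-t\sigma_*^2$$
has absolute value $\lesssim\sigma(\sigma+\|w^*\|)\tau_t^{1/2}$. Finally,
$$t^2\,\mathbb E\|r_t\|^2=t\sigma_*^2+2\,\mathbb E\langle L_t,R_t\rangle+\mathbb E\|R_t\|^2,$$
and (8) follows from (7). ∎

## V. A RANK BOUND FOR LINEAR RECURSIONS

Consider a linear algorithm $s_t=M_t(x_t)s_{t-1}+b_t(x_t)y_t$, $w_t=P_ts_t$, with $D$ registers. Its output is
$$w_t=\sum_{i\le t}g_{t,i}\,y_i,\qquad g_{t,i}=P_tM_t(x_t)\cdots M_{i+1}(x_{i+1})\,b_i(x_i). \tag{17}$$
To imitate batch learning, $t\,g_{t,i}$ must approximate $H^{-1}x_i$. But $g_{t,i}$ depends only on $x_i,\dots,x_t$, so the weights of older examples must use longer stretches of inputs and resolve $H$ more finely. We show that each scale of resolution takes $d$ further registers.

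### A. A Family of Input Distributions

For a small symmetric matrix $S$, the function $1+\operatorname{tr}(S(xx^\top-\Sigma_0))$ is a probability density with respect to $\rho_0$. Its second moment matrix $\Sigma$ is affine in $S$. The linear part is the covariance operator of $xx^\top$, which is invertible by nondegeneracy.

We may therefore parametrize these densities smoothly by $F=(\Sigma+\lambda I)^{-1}=H^{-1}$. Write $\phi_F$ for the density, $\rho_F$ for the measure, and $\mathbb E_F$ for the expectation when all inputs have law $\rho_F$.

Let $\mathscr U$ be an open ball of symmetric matrices, in operator norm, centered at $(\Sigma_0+\lambda I)^{-1}$. Take its radius at most $1$ and less than half the least eigenvalue of its center. Take it also small enough that $\sup_x|\phi_F-1|\le r$ and $\sup_x|\phi_F-\phi_{F'}|\le C\|F-F'\|$ on $\mathscr U$. Then
$$\int(\phi_{F'}/\phi_F)^2\,d\rho_F\le1+C\|F-F'\|^2,\qquad F,F'\in\mathscr U. \tag{18}$$
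From here on, constants may depend on $d,k,\lambda,r,\rho_0$, but never on the algorithm or on $N$. Define
$$\mathscr E_N(F)=\frac1N\sum_{t=N+1}^{2N}\sum_{i=1}^t\mathbb E_F\|t\,g_{t,i}-Fx_i\|^2 .$$

### B. A Tree of Perturbations

Write $\sigma_{\min}$ for the least singular value. Lemma A.2 provides $c_d\in(0,1]$ and a finite set $\mathscr S$ of symmetric matrices of norm at most $1$ such that
$$\max_{S\in\mathscr S}\sigma_{\min}(X-S)\ge c_d\qquad\text{for every }X\in\mathbb R^{d\times d}. \tag{19}$$

Let $m=\lfloor(N/2)^{1/k}\rfloor$ and assume $m\ge64$. Choose a root $F_\emptyset$ and $h_0>0$ such that the ball of radius $2h_0$ about $F_\emptyset$ lies in $\mathscr U$. Put $h_j=h_0m^{-j/2}$, so that $h_j\le h_{j-1}/8$.

A *node* of depth $j\le k$ is a word $\omega=(S_1,\dots,S_j)\in\mathscr S^j$. Associate with it the matrix
$$F_\omega=F_\emptyset+\sum_{l=1}^jh_{l-1}S_l\in\mathscr U .$$
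Write $\omega'\preceq\omega$ if $\omega'$ is a prefix of $\omega$, allowing equality. The number of nodes depends only on $d$ and $k$. By the choice of $\mathscr U$, every node has $\sigma_{\min}(F_\omega)\ge h_0$.

*Lemma 5.1:* Let $\varepsilon=c_d/(100k)$. Suppose that matrices $O_\omega\in\mathbb R^{d\times D}$ and $Q_\omega\in\mathbb R^{D\times d}$ satisfy
$$\|O_\omega Q_{\omega'}-F_\omega\|\le\varepsilon h_{j-1},\qquad \|O_{\omega'}Q_\omega-F_\omega\|\le\varepsilon h_{j-1} \tag{20}$$
whenever $\omega$ has depth $j\ge1$ and $\omega'\preceq\omega$. Then $D\ge(k+1)d$.

*Proof:* We choose a path from the root one node at a time. Write $O_j,Q_j,F_j$ for the matrices at its node of depth $j$. Set $O'_a=O_a-O_{a+1}$ and $Q'_b=Q_b-Q_{b+1}$. Once the path has reached depth $j$, the block matrix
$$\Theta_j=(O'_aQ'_b)_{0\le a,b<j}$$
is determined. We shall arrange that
$$\sigma_{\min}(\Theta_j)\ge c_dh_{j-1}/8,\qquad 1\le j\le k. \tag{21}$$

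Suppose the path has reached depth $j$ and (21) holds there. Let $U$ be the block column $(O'_aQ_j)_{a<j}$ and $V$ the block row $(O_jQ'_b)_{b<j}$. For $j=0$, the matrices $\Theta_j,U,V$ are empty and the terms involving them are omitted. By (20), $\|U\|$ and $\|V\|$ are at most $2\sqrt k\,\varepsilon h_{j-1}$. Hence
$$\|\Theta_j^{-1}U\|\le1,\qquad \|V\Theta_j^{-1}\|\le1. \tag{22}$$

If $j<k$, use (19) to choose the next letter $S\in\mathscr S$ so that
$$\Omega=O_jQ_j-F_j-V\Theta_j^{-1}U-h_jS$$
satisfies $\sigma_{\min}(\Omega)\ge c_dh_j$. This is possible because the first three terms are already determined.

At the new node, (20) gives $\|O'_aQ_{j+1}\|\le2\varepsilon h_j$ and $\|O_{j+1}Q'_a\|\le2\varepsilon h_j$ for $a<j$. It also shows that $O'_jQ'_j$ is within $3\varepsilon h_j$ of $O_jQ_j-F_{j+1}$. Thus $\Theta_{j+1}$ is within $5k\varepsilon h_j=c_dh_j/20$ of
$$\begin{pmatrix}\Theta_j&U\\V&O_jQ_j-F_{j+1}\end{pmatrix}=\begin{pmatrix}I&0\\V\Theta_j^{-1}&I\end{pmatrix}\begin{pmatrix}\Theta_j&0\\0&\Omega\end{pmatrix}\begin{pmatrix}I&\Theta_j^{-1}U\\0&I\end{pmatrix}.$$
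By (22), the outer factors have inverses of norm at most $2$. The middle factor has least singular value at least $c_dh_j$. Therefore
$$\sigma_{\min}(\Theta_{j+1})\ge c_dh_j\left(\tfrac14-\tfrac1{20}\right)\ge c_dh_j/8,$$
which is (21) at depth $j+1$.

At depth $k$, consider the square matrix
$$\begin{pmatrix}\Theta_k&U\\V&O_kQ_k\end{pmatrix}$$
of order $(k+1)d$. By (20) and (22), its Schur complement $O_kQ_k-V\Theta_k^{-1}U$ differs from $F_k$ by at most $(1+2\sqrt k)\varepsilon h_{k-1}<h_0$. The matrix is therefore invertible. It is the product of the block column $(O'_0,\dots,O'_{k-1},O_k)$ and the block row $(Q'_0,\dots,Q'_{k-1},Q_k)$, so its rank is at most $D$. ∎

### C. Cutting the Stream

*Proposition 5.2:* If $D<(k+1)d$ and $m\ge64$, then
$$\max_\omega\mathscr E_N(F_\omega)\ge c\,h_0^2N^{1/k},$$
where $c>0$ does not depend on the root or on $h_0$.

*Proof:* Choose a cut time $n$ uniformly from $\{N+1,\dots,N+\lfloor N/2\rfloor\}$. For $0\le j\le k$, choose a lag $\ell_j$ uniformly from $\{0,\dots,m^j-1\}$. All these choices are independent. Put
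$$M_t^\omega=\int M_t(x)\,d\rho_{F_\omega}(x),\qquad \bar b_i=\int b_i(x)\,x^\top\Sigma_0^{-1}\,d\rho_0(x).$$
For a node $\omega$ of depth $j$, define
$$O_\omega=(n+\ell_j)\,P_{n+\ell_j}M^\omega_{n+\ell_j}\cdots M^\omega_{n+1},\qquad Q_\omega=M^\omega_n\cdots M^\omega_{n-\ell_j+1}\,\bar b_{n-\ell_j},$$
where empty products equal the identity.

Let $\omega'\preceq\omega$ have depths $j'\le j$, with $j\ge1$. Put $t=n+\ell_j$ and $i=n-\ell_{j'}$, so that $N<t\le2N$ and $1\le i\le t$. Let $\mathbb Q$ be the product measure under which

- $x_i$ has law $\rho_0$;
- $x_{i+1},\dots,x_n$ have law $\rho_{F_{\omega'}}$;
- $x_{n+1},\dots,x_t$ have law $\rho_{F_\omega}$.

By (17) and independence,
$$O_\omega Q_{\omega'}-F_\omega=\mathbb E_{\mathbb Q}\big[(t\,g_{t,i}-F_\omega x_i)\,x_i^\top\Sigma_0^{-1}\big].$$

Compare $\mathbb Q$ with the product measure under which all these inputs have law $\rho_{F_\omega}$. Apart from $x_i$, fewer than $m^{j'}$ coordinates differ, and $\|F_\omega-F_{\omega'}\|\le2h_{j'}$. By (18), the likelihood ratio has second moment at most
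$$2(1+4Ch_{j'}^2)^{m^{j'}}\le2e^{4Ch_0^2}\le 2e^{4C}.$$
Since $\mathscr X$ is compact, Cauchy–Schwarz gives
$$\|O_\omega Q_{\omega'}-F_\omega\|^2\le C\,\mathbb E_{F_\omega}\|t\,g_{t,i}-F_\omega x_i\|^2. \tag{23}$$

Now average over the cut and the lags. If $j'<j$, then given $\ell_{j'}$ the pair $(t,i)$ determines $(n,\ell_j)$. If $j'=j$, it does so directly. Each value of $(t,i)$ thus has probability at most $1/(\lfloor N/2\rfloor m^j)$. Since $h_{j-1}^2m^j=h_0^2m$, (23) shows that the average of
$$\|O_\omega Q_{\omega'}-F_\omega\|^2/h_{j-1}^2$$
is at most $C\mathscr E_N(F_\omega)/(h_0^2m)$. The same bound holds for $O_{\omega'}Q_\omega$, by exchanging the roles of the stretches before and after the cut.

Sum these bounds over all pairs $\omega'\preceq\omega$, whose number depends only on $d$ and $k$. If $\max_\omega\mathscr E_N(F_\omega)/(h_0^2m)$ were below a suitable positive constant, some choice of cut and lags would make the sum at most $\varepsilon^2$. Then (20) would hold, and Lemma 5.1 would give $D\ge(k+1)d$. Since $m\asymp N^{1/k}$, the proposition follows. ∎

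## VI. PROOFS OF THEOREMS B AND B\*

We first show that a small risk forces the weights to be close to the batch weights. Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm.

*Lemma 6.1:* Let $\lambda=0$, and consider a linear algorithm with inputs of law $\rho_F$. Let $\overline{\mathrm{Def}}(t)$ be the mean of $\mathrm{Def}(t)$ as $v/r$ ranges over the $d$ coordinate vectors. Then
$$\sum_{i\le t}\mathbb E_F\|t\,g_{t,i}-Fx_i\|^2\le(\operatorname{tr}F)\,\overline{\mathrm{Def}}(t)+\frac d{r^2}\|F\|_{\rm HS}^2 .$$

*Proof:* By linearity we may take $\varsigma=1$, so that $\sigma_*^2=\operatorname{tr}F$. With $J=I-\sum_ig_{t,i}x_i^\top$, we have $r_t=\sum_ig_{t,i}\epsilon_i-Jv$. By (3),
$$(\operatorname{tr}F)\,\overline{\mathrm{Def}}(t)=t^2\sum_i\mathbb E_F\|g_{t,i}\|^2-t\operatorname{tr}F+\frac{t^2r^2}d\,\mathbb E_F\|J\|_{\rm HS}^2 .$$
On the other hand, $\mathbb E_F\|Fx\|^2=\operatorname{tr}F$ and $\sum_i\langle g_{t,i},Fx_i\rangle=\operatorname{tr}F-\operatorname{tr}(FJ)$. Hence
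$$\sum_i\mathbb E_F\|t\,g_{t,i}-Fx_i\|^2=t^2\sum_i\mathbb E_F\|g_{t,i}\|^2-t\operatorname{tr}F+2t\,\mathbb E_F\operatorname{tr}(FJ).$$
The result follows from $2t\operatorname{tr}(FJ)\le\frac{t^2r^2}d\|J\|_{\rm HS}^2+\frac d{r^2}\|F\|_{\rm HS}^2$. ∎

*Proof of Theorem B:* Suppose first that the algorithm is linear. Fix any admissible root and $h_0$. For large $N$, Proposition 5.2 gives $F\in\mathscr U$ with $\mathscr E_N(F)\ge cN^{1/k}$.

Take inputs of law $\rho_F$, with $v=0$ and $\varsigma=1$. Then $w^*=0$, $\sigma_*^2\le C$ and
$$R_t=\sum_{i\le t}(t\,g_{t,i}-Fx_i)\,\epsilon_i .$$
The mean of $\mathbb E\|R_t\|^2$ over $N<t\le2N$ is therefore $\mathscr E_N(F)$, which proves (9). For $\lambda=0$, Lemma 6.1 gives (10) once $N$ is large enough to absorb its last term.

Now let the algorithm be any error-driven one. Replace $T_t(\cdot,x,\cdot)$ and $\Phi_t$ by their derivatives at the origin. This defines a linear algorithm with $D$ registers.

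Fix the input law and $v$, and let $\varsigma\to0$. Under zero labels the state stays at the origin. By the chain rule, for each realization of the inputs and signs, $w_t/\varsigma$ converges to the output of the linear algorithm at $\varsigma=1$. The quantities $w^*/\varsigma$, $L_t/\varsigma$ and $\sigma_*/\varsigma$ do not depend on $\varsigma$. By Fatou's lemma, the suprema in (9) and (10) are at least as large as those of the linear algorithm. ∎

*Proof of Theorem B\*:* Let
$$\mathscr G=\{F\in\mathscr U:\ \mathscr E_N(F)=o(N^{1/k})\}.$$
If $F\in\mathscr U\setminus\mathscr G$, Lemma 6.1 gives the conclusion for one of its $d$ choices of $v$. Since $S\mapsto F$ is a local diffeomorphism, it suffices to show that $\mathscr G$ is a null set.

Suppose it is not, and let $\vartheta>0$. By the Lebesgue density theorem there is a ball $\mathscr B\subset\mathscr U$, of radius $3h_0$ say, in which the complement of $\mathscr G$ has relative measure less than $\vartheta$. Let $c$ be the constant of Proposition 5.2. By dominated convergence, for large $N$ the set
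$$\mathscr B_N=\{F\in\mathscr B:\ \mathscr E_N(F)\ge c\,h_0^2N^{1/k}\}$$
has relative measure less than $2\vartheta$.

Choose the root uniformly in the concentric ball of radius $h_0$. Each $F_\omega$ is a fixed translate of the root and lies in $\mathscr B$. It therefore belongs to $\mathscr B_N$ with probability at most $2\vartheta\cdot3^{d(d+1)/2}$. If $\vartheta$ is small enough in terms of $d$ and $k$, some root has no node in $\mathscr B_N$. This contradicts Proposition 5.2. ∎

## VII. CONCLUSION AND OPEN PROBLEMS

For error-driven online least squares, memory for $k$ vectors buys a deficiency of order $t^{1/k}$ and no better. The second stage of the averaging process is necessary for asymptotic efficiency. The step size $t^{-1/2}$, which lies in the range covered by [1] and is not square summable, makes the best use of two vectors. Every further vector helps, and no finite number closes the gap to batch learning.

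Three questions remain.

1. Our constants have not been optimized in $\alpha$ or $k$. What is the optimal joint dependence on $t$, the memory and the regularization parameter $\lambda$?
2. Theorem B requires accuracy over a window of times and says nothing about a single horizon announced in advance. What is the exact tradeoff between memory and deficiency for a known horizon?
3. Are the exponents $1/k$ attainable for smooth nonquadratic losses?

## APPENDIX A: TWO ELEMENTARY ESTIMATES

The first estimate is a form of Chung's lemma [21], in the notation of Section III.

*Lemma A.1:* Let $c_t=\frac12t^{-\theta}$ with $0<\theta<1$, and let $s_t=\beta t^b$ with $b\in\mathbb R$. Suppose that $X_0=0$ and $X_t=\Pi_tX_{t-1}+\xi_t$ for $t\le T$, where $\Pi_t$ is deterministic, $\xi_t$ is adapted, and
$$\|\Pi_t\|\le1-\nu c_t,\qquad |\xi_t|\le C_0(s_t+c_t|X_{t-1}|),\qquad |\mathbb E_{t-1}\xi_t|\le C_0s_t\sqrt{c_t}.$$
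Then $|X_t|\le Cs_t/\sqrt{c_t}$ for $t\le T$, where $C$ depends only on $\theta,b,\nu,C_0$.

*Proof:* The case $\beta=0$ is trivial. Otherwise, by orthogonality and convexity,
$$|X_t|^2\le\big((1-\nu c_t)|X_{t-1}|+C_0s_t\sqrt{c_t}\big)^2+|\xi_t|^2\le(1-\nu c_t+Cc_t^2)|X_{t-1}|^2+Cs_t^2 .$$
Put $v_t=c_t|X_t|^2/s_t^2$ and $v_0=0$. Consecutive values of $c_t/s_t^2$ have ratio $1+O(1/t)$, and both $1/t$ and $c_t^2$ are $o(c_t)$. Hence there is $t_0=t_0(\theta,b,\nu,C_0)$ such that
$$v_t\le(1-\nu c_t/2)\,v_{t-1}+Cc_t\qquad\text{for }t>t_0.$$
For $t\le t_0$ we have $v_t\le C(v_{t-1}+1)$. Together these bound $v_t$ by a constant. ∎

*Lemma A.2:* For each $d$ there are $c_d\in(0,1]$ and a finite set $\mathscr S$ of symmetric matrices of norm at most $1$ for which (19) holds.

*Proof:* Let $\mathscr V$ be the compact set of pairs $(P,Q)$ of real $d\times d$ matrices with $P^\top P+Q^\top Q=I$. We claim that for each pair there is a symmetric $S$ with $\|S\|\le1$ such that $Q-SP$ is invertible.

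If $P=0$, take $S=0$. Otherwise let $\mathscr K=\ker P$ and $l=\operatorname{rank}P$, and note that $Q$ is injective on $\mathscr K$. Let the columns of $E,Z\in\mathbb R^{d\times l}$ be orthonormal bases of the range of $P$ and of $(Q\mathscr K)^\perp$, respectively. By the polar decomposition, $Z$ can be chosen so that $Z^\top E$ is symmetric.

Put $S_0=ZE^\top+EZ^\top$. Then $Z^\top S_0E=I+(Z^\top E)^2$ is invertible, so $Z^\top S_0P$ maps $\mathscr K^\perp$ bijectively onto $\mathbb R^l$. The same is then true of $Z^\top(Q-aS_0P)$ for all but finitely many real $a$, because its determinant is a nonzero polynomial in $a$.

For such an $a$, suppose that $(Q-aS_0P)(u_0+u_1)=0$ with $u_0\in\mathscr K$ and $u_1\in\mathscr K^\perp$. Applying $Z^\top$ gives $u_1=0$. Then $Qu_0=0$, so $u_0=0$. Taking $S=aS_0$ with $a$ small proves the claim.

Invertibility is an open condition, so a finite set $\mathscr S$ serves all of $\mathscr V$. The continuous function $\max_{S\in\mathscr S}\sigma_{\min}(Q-SP)$ is then bounded below on $\mathscr V$ by some $c_d\in(0,1]$. Given $X$, take $P=(I+X^\top X)^{-1/2}$ and $Q=XP$. For a suitable $S\in\mathscr S$ and every $u$,
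$$\|(X-S)Pu\|\ge c_d\|u\|\ge c_d\|Pu\| .$$
Since $P$ is invertible, this is (19). ∎
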